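# Adaptive Estimation of Eigensubspace for Broadband Arrays at Nearly the Narrowband Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—The adaptive eigensubspace algorithm of Mathew, Reddy and Dasgupta needs $O(K^2N^2)$ operations per sample and per eigenvector for an array of $K$ sensors with $N$ taps each. We show that $K^2$ operations per sample suffice, up to logarithmic factors, whatever the number of taps and the dimension of the subspace. The count is amortized and assumes exact arithmetic and a rectangular (sliding or growing) window. The algorithm is randomized, and the data may be any bounded sequence independent of its random numbers. At every instant it returns, within a prescribed $\epsilon$, the two eigenvalues that separate the noise and signal subspaces. If these differ by at least $\epsilon$, it also returns the output of the noise subspace filter, and any requested value of the MUSIC null spectrum at the same order of cost. All frequencies at which this spectrum is at most $1/4$ can then be located, within $\pi/N$, at that cost times the signal subspace dimension. Under the online matrix-vector conjecture, the exponent of $K$ cannot be reduced.

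## I. INTRODUCTION

Eigenstructure-based estimators of frequency and direction, such as MUSIC [2], require the noise subspace of a data covariance matrix. In real time applications this matrix changes with every sample. Let $x_n\in\mathbb C^K$ be the snapshot of $K$ sensors at the $n$th instant, with $x_n=0$ for $n\le0$. With $N$ taps behind each sensor, the data vector and its covariance over a window of length $L$ are

$$x(n)=[x_n^T,\dots,x_{n-N+1}^T]^T,\qquad R(n)=\sum_{q=0}^{L-1}x(n-q)x^*(n-q).\tag{1.1}$$

A scalar time series has $K=1$, and a narrowband array has $N=1$. Taking $L$ at least as large as the record gives the growing window.

Updating the eigenstructure of $R(n)$ is known as the modified eigenvalue problem. Bunch *et al.* [3] solved it through the secular equation, and Gu and Eisenstat [4] reduced the cost of such updates to nearly the square of the matrix size. Mathew *et al.* [1] combined a Newton-type step with inflation, at quadratic cost for each eigenvector. Many trackers have a cost linear in the matrix size for each vector [5], [6], and some exploit the shift structure of $x(n)$ [7]–[9]. These iterative methods do not guarantee a prescribed accuracy on arbitrary data. The structured eigensolvers of Vogel *et al.* [10] and Ou and Xia [11] work to a prescribed accuracy, but applying them afresh costs about $K^3N$ operations per sample. Dynamic algorithms for the largest eigenvalue of an unstructured matrix appear in [12], [13]. We know of no published method that attains a prescribed accuracy on arbitrary data at a cost sublinear in $N$.

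We present such a method. Under the conditions of Theorem 1, its amortized cost is $K^2$ times logarithmic factors, which is the cost of [4] for the same array with no taps. An eigenvector cannot even be written down at this cost when $N$ is large. The algorithm instead supplies the filter outputs and spectrum values for which the eigenvectors are wanted.

Several ingredients are known:

- displacement structure [14] and the resulting low rank of off-diagonal blocks in the frequency domain [15];
- dyadic blocks for filtering without delay [16];
- contour-integral eigensolvers with random probing vectors [17], [18];
- multilevel substructuring [19] and bisection by inertia for structured matrices [20];
- random perturbation to separate eigenvalues [21].

Our approach combines them through two observations. First, the resolvent of a subband need only be represented near one point of the spectrum, and interlacing limits how often that representation must be replaced. Second, a subband's matrix can be held fixed about $K$ times longer than the sampling interval of the subband. Matrix inversions are therefore rare, and only matrix-vector products are needed between them.

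Section II states the main result and gives the subband formulation. The algorithm is developed in Section III and its error is analyzed in Section IV. Section V treats the spectrum and the frequency search. Computational requirements and the lower bound are given in Section VI, and conclusions in Section VII.

## II. FORMULATION FOR TRACKING THE EIGENSUBSPACE

### A. Main Result

Fix a record length $T$, a dimension $1\le D<KN$ and an accuracy $0<\epsilon\le1/2$. Put

$$Z=KNT/\epsilon,\qquad b=\log_2Z.$$

The notation $\tilde O$ hides a fixed power of $b$. Real arithmetic, comparisons, elementary functions and drawing a uniform or Gaussian number have unit cost.

Let $\lambda_1(n)\le\dots\le\lambda_{KN}(n)$ be the eigenvalues of $R(n)$. When $\lambda_D(n)<\lambda_{D+1}(n)$, let $P(n)$ be the projector onto the eigenvectors of the $D$ smallest. For a frequency $\theta$ and a unit vector $a\in\mathbb C^K$, the steering vector is

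$$s(\theta,a)=N^{-1/2}[a^T,e^{-i\theta}a^T,\dots,e^{-i(N-1)\theta}a^T]^T,$$

and $s^*P(n)s$ is the MUSIC null spectrum. Let $e_1,\dots,e_K$ be the first $K$ coordinate vectors. The numbers $e_q^*P(n)x(n)$ form the output of the noise subspace filter.

**Theorem 1:** Suppose that $\|x_n\|\le1$ and that the snapshots do not depend on the random numbers of the algorithm. With probability at least $1-\epsilon$, the following hold for all $n\le T$.

i) The first $n$ instants take $\tilde O(K^2(n+KN))$ operations in total. Before reading $x_{n+1}$, the algorithm returns $\lambda_D(n)$ and $\lambda_{D+1}(n)$ within $\epsilon$.

Whenever $\lambda_{D+1}(n)-\lambda_D(n)\ge\epsilon$, it also does the following.

ii) Within the cost in i), it returns $v^*P(n)v'$ within $\epsilon$ for all $v,v'\in\{e_1,\dots,e_K,x(n)\}$.

iii) On request, in $\tilde O(K^2)$ operations, it returns such a value with one or both vectors replaced by any steering vectors.

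iv) On request, in $\tilde O(K^2(KN-D))$ operations, it lists at most $100(KN-D)$ frequencies. Every $\theta$ at which the null spectrum is at most $1/4$ for some $a$ lies within $\pi/N$ of the list, modulo $2\pi$.

Let $p=\lceil C_0b^2\rceil$, where $C_0$ is a large absolute constant. A quantity is *moderate* if its norm is at most $(pZ)^{O(1)}$, with an exponent independent of $C_0$. We write $X\approx Y$ if $2^p(X-Y)$ is moderate.

### B. Frequency-Domain Recursions

We apply the unitary DFT along the taps. A vector then becomes a $\mathbb C^K$-valued function on $\Theta=\{2\pi q/N:0\le q<N\}$, and a matrix becomes a $K\times K$ kernel. Write $\omega=e^{i\theta}$, $\omega'=e^{i\theta'}$ and $\kappa(\theta,\theta')=1/(1-\omega\bar\omega')$. The data vector becomes $\xi_n(\theta)=N^{-1/2}\sum_{q=0}^{N-1}\omega^qx_{n-q}$. Define

$$u_n=\frac{x_n-x_{n-N}}{\sqrt N},\quad y_n=\omega\xi_n,\quad c_n=\sum_{t\le n}\Big(y_{t-1}+\frac{u_t}2\Big)u_t^*,\quad S_n=\sum_{t\le n}\xi_t(\theta)\xi_t^*(\theta').$$

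Since $\xi_n=y_{n-1}+u_n$, a telescoping sum gives

$$(1-\omega\bar\omega')S_n(\theta,\theta')=c_n(\theta)+c_n^*(\theta')-y_n(\theta)y_n^*(\theta').\tag{2.1}$$

We have $R(n)=S_n-S_{n-L}$. The second term is $S_n$ for the series delayed by $L$, so every construction below is carried out for both series.

For a block of instants $t+1,\dots,t+m$, put

$$f(\theta)=\sum_{q=1}^m\omega^{m-q+1}u_{t+q},\qquad C(\theta)=\sum_{1\le q<q'\le m}\omega^{q'-q}u_{t+q}u_{t+q'}^*+\frac12\sum_{q=1}^mu_{t+q}u_{t+q}^*.$$

Then

$$y_{t+m}=\omega^my_t+f,\qquad c_{t+m}=c_t+y_t\,\omega^mf^*+C.\tag{2.2}$$

Also $\xi_{t+q}=[y_t,I_K]\psi_q$, where $\psi_q$ stacks $\omega^{q-1}$ above $\sum_{q'=1}^q\omega^{q-q'}u_{t+q'}$. Hence

$$S_{t+m}-S_t=[y_t(\theta),I_K]\,E(\theta,\theta')\,[y_t(\theta'),I_K]^*,\qquad E=\sum_{q=1}^m\psi_q(\theta)\psi_q^*(\theta').\tag{2.3}$$

Summing geometric series, and using (2.1) with zero initial state, we get

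$$(1-\omega\bar\omega')E=\begin{bmatrix}1-(\omega\bar\omega')^m&\omega^m(f(\theta)-f(\theta'))^*\\ \bar\omega'^m(f(\theta')-f(\theta))&C(\theta)+C^*(\theta')-f(\theta)f^*(\theta')\end{bmatrix}.\tag{2.4}$$

### C. The Subband Tree

An *arc* of depth $\ell$ is one of the $2^\ell$ equal half-open subintervals of $[0,2\pi)$. We use depths up to $\ell_*=\lceil\log_2\max(N,T+1)\rceil$. An arc of depth $\ell_*$ is a *leaf*, and it contains at most one point of $\Theta$.

Put $k=\lceil\log_2K\rceil$ and $h=k+\ell_*=O(b)$. The *nodes* of level $j=0,\dots,h$ are the arcs of depth $\ell=\max(j-k,0)$ that meet $\Theta$. The children of a node are the nodes of the next level contained in it. Thus each level $j\le k$ has a single node, the whole circle.

The algorithm works with $R'(n)=R(n)+\Sigma$, where $\Sigma$ is a fixed random diagonal matrix in the frequency domain. It also uses $\tilde O(K)$ fixed random *probing vectors*. Both are specified in Section III.

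At instant $n$, let $t_j=2^j\lfloor n/2^j\rfloor$. The *matrix* of a level-$j$ node is the principal submatrix of $R'(t_j)$ on its arc. It is constant over an *epoch* of $2^j$ instants. The root matrix is $R'(n)$, and the leaf matrices are $K\times K$ blocks of $\Sigma$.

The *pieces* of an arc $I$ are the maximal subarcs that either are leaves or share no endpoint with $I$. They partition $I$, and there are at most $2\ell_*+2$ of them. Each piece of a half of $I$ lies in a piece of $I$. For $I$ of depth $\ell$, let $\Phi_I$ consist of the Chebyshev polynomials of degree less than $2(\ell+1)p$ on each piece, extended by zero.

The *dictionary* of a level-$j$ node at instant $n$ contains the following columns, restricted to its arc $I$:

1) the probing vectors;
2) if $j\le k$, the vectors $e_1,\dots,e_K$, and $x(t),x(t-L)$ for $t_j\le t\le n$;
3) if $j\ge k$, the columns of $\varphi I_K$, $\varphi c_{t_j}$ and $\varphi y_t$ for both series, where $\varphi\in\Phi_I$ and $t$ runs over the multiples of $2^\ell$ in $[t_j,n]$.

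During an epoch the dictionary only grows, and it has $\tilde O(K)$ columns. The following lemma is proved in the Appendix.

**Lemma 1:** There are integers $2\le r_0\le\dots\le r_h$, with $r_j=\tilde O(\min(2^j,K))$ and $r_j\ge K$ for $j\ge k$, for which the following hold. Let $A$ be the matrix of a node of level $j<h$. Let $A_0$ and $V_0$ be the direct sums of its children's matrices and dictionaries.

i) $A\approx A_0+W\Delta W^*$. Here $\Delta$ is Hermitian and moderate, and $W$ consists of at most $r_j$ columns of $V_0$ that are present when the node's epoch begins.

ii) Each dictionary column satisfies $v\approx V_0\gamma$ with $\gamma$ moderate. For $j<k$, it is itself a column of $V_0$.

iii) Computing $\Delta$ costs $\tilde O(K^2r_j)$ and computing each $\gamma$ costs $\tilde O(Kr_j)$, apart from $\tilde O(K^2n)$ operations shared by all nodes over the first $n$ instants.

## III. ADAPTIVE APPROACH TO EIGENSUBSPACE ESTIMATION

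### A. Randomization

Define

$$d_0=r_0+1,\qquad d_{j+1}=d_j+2r_j+r_{j+1}+1.\tag{3.1}$$

With the $r_j$ chosen in the Appendix, $d_{j+1}=\tilde O(r_j)$. Let $g=Z^{-C_1}$, $\sigma=g^2$ and $n_0=\lceil C_1b\rceil$, where $C_1$ is a large absolute constant fixed before $C_0$. We draw independently

- the diagonal entries of $\Sigma$, uniform on $[0,\eta]$ with $\eta=Z^{-6}$;
- $2d_h+n_0$ standard complex Gaussian probing vectors;
- a uniformly shifted *grid* of spacing $g$ on the real line.

**Lemma 2:** With probability at least $1-\epsilon$, the probing vectors are moderate and the following hold for every $0\le t\le T$ and every arc $I$ meeting $\Theta$. Let $A$ be the restriction of $R'(t)$ to $I$.

i) The eigenvalues of $A$ are more than $g$ apart, and each is at least $\sigma$ from the grid.

ii) Let $Q$ hold orthonormal eigenvectors for $q\le2d_h$ consecutive eigenvalues of $A$, and let $G$ hold the first $q$ probing vectors restricted to $I$. Then $(Q^*G)^{-1}$ is moderate.

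iii) Let $\Pi_I$ be the coordinate projector for $I$, let $P_s$ project onto the $KN-D$ top eigenvectors of $R'(t)$, and let $m_I=\operatorname{tr}(P_s\Pi_I)$. The average of $\operatorname{Re}v^*P_s\Pi_Iv$ over the first $n_0$ probing vectors is within $(1+m_I)/1000$ of $m_I$.

*Proof:* There are $Z^{O(1)}$ matrices $A$, with spectra in $[0,B]$, where $B=NT+1$. We use a union bound in each part.

i) We use Minami's estimate in the form given in [22]. For any fixed Hermitian matrix of order $q$ perturbed by such a diagonal, an interval of length $l$ contains two or more eigenvalues with probability at most $(\pi ql/\eta)^2$. Covering $[0,B]$ by $O(B/g)$ overlapping intervals of length $2g$ gives failure probability $Z^{O(1)}g$. Each eigenvalue is within $\sigma$ of the grid with probability at most $2\sigma/g=2g$.

ii) Given $\Sigma$, the matrix $Q^*G$ is standard complex Gaussian. Each column is within $\delta$ of the span of the others with probability at most $\delta^2$. If none is, the inverse has norm at most $\sqrt q/\delta$. Take $\delta=g$. Markov's inequality bounds the probing vectors themselves.

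iii) The Hermitian part of $P_s\Pi_I$ has trace $m_I$, norm at most one, and squared Frobenius norm at most $m_I$. Bernstein's inequality for weighted sums of independent exponential variables gives failure probability $2e^{-cn_0}$, with $c>0$ absolute. ∎

From now on we assume this event. Let $\nu_A(z)$ be the number of eigenvalues of $A$ below $z$. It increases by at most one between consecutive grid points.

### B. Contours

For $\alpha<\beta$ of size $Z^{O(1)}$ and $1\le\vartheta\le2$, let $\Gamma(\alpha,\beta,\vartheta)$ be the boundary of the rhombus

$$|\operatorname{Im}z|\le\vartheta\min(\operatorname{Re}z-\alpha,\ \beta-\operatorname{Re}z).$$

Put $\rho(z)=\max\{\sigma,\min(|z-\alpha|,|z-\beta|)\}$. Cut the sides into $O(hb)$ segments, each of length at most $\rho(\text{midpoint})/(20h)$. On each segment use the interpolatory rule at $p$ Chebyshev points. This gives $\tilde O(1)$ points $z_q$ and moderate weights $w_q$ for the integral $\frac1{2\pi i}\oint_\Gamma$. Define

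$$\chi(z)=\sum_q\frac{w_q}{z_q-z}.$$

We call $z$ *clear* of $\Gamma$ if its distance from $\Gamma$ is at least $\rho(z)/(9h)$. The next lemma is also proved in the Appendix.

**Lemma 3:**

i) $\sum_qw_q=0$. For clear $z$, $\chi(z)\approx1$ inside $\Gamma$ and $\chi(z)\approx0$ outside.

ii) A real point at least $\sigma$ from $\alpha$ and $\beta$ is clear, and is at least $\sigma/3$ from $\Gamma$.

iii) A point $z$ is outside and clear if $\operatorname{Re}z\notin(\alpha-\sigma,\beta+\sigma)$. The same holds if $z\in\Gamma(\alpha',\beta',\vartheta')$ with $\alpha'\le\alpha-\sigma$, $\beta'\ge\beta+\sigma$ and $\vartheta+1/h\le\vartheta'\le2$.

### C. Local Representation of the Resolvent

For a level-$j$ node with matrix $A$ and dictionary $V$, put

$$M(z)=V^*(zI-A)^{-1}V.$$

Let $\mu\in[0,B]$ be a grid point. Let $\alpha$ and $\beta$ be the smallest and largest grid points $z$ satisfying

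$$|z|\le B+j+1,\qquad|\nu_A(z)-\nu_A(\mu)|\le d_j.\tag{3.2}$$

With $B_j=B+2h+3-j$ and $\vartheta_j=2-j/h$, take the contours of slope $\vartheta_j$ over $[-B_j,\alpha]$, $[\alpha,\beta]$ and $[\beta,B_j]$. The first and third are *outer*, and the second is the *middle* contour.

The *patch with anchor* $\mu$ stores $\alpha$, $\beta$, $\nu_A(\alpha)$, $\nu_A(\beta)$ and the values of $M$ at the quadrature points of these contours. It also stores the ends of its *core*, the set of grid points of $[\alpha,\beta]$ with $|\nu_A(z)-\nu_A(\mu)|\le r_j$.

*Evaluation from a patch.* Let $Q$ and $\Lambda$ hold the eigenvectors and eigenvalues of $A$ in $[\alpha,\beta]$. Let $G$ be as in Lemma 2 ii), and let subscripts select dictionary columns. By Lemma 3,

$$X:=\sum_{\rm middle}w_qM(z_q)\approx V^*QQ^*V,\qquad Y:=\sum_{\rm middle}w_qz_qM(z_q)\approx V^*Q\Lambda Q^*V.$$

Suppose $z$ is moderate, lies outside and clear of both outer contours, and is at least $\sigma/3$ from the spectrum of $A$. Then

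$$M(z)\approx\sum_{\rm outer}\frac{w_qM(z_q)}{z-z_q}+X_{VG}(zX_{GG}-Y_{GG})^{-1}X_{GV}.\tag{3.3}$$

To see this, note that for each outer contour and each eigenvalue $\lambda$,

$$\sum_q\frac{w_q}{(z-z_q)(z_q-\lambda)}=\frac{\chi(\lambda)-\chi(z)}{z-\lambda}.$$

So the sum in (3.3) accounts for the eigenvalues outside $[\alpha,\beta]$. Further,

$$zX_{GG}-Y_{GG}\approx(Q^*G)^*(zI-\Lambda)(Q^*G),$$

whose inverse is moderate by Lemma 2. The last term of (3.3) is therefore $\approx V^*Q(zI-\Lambda)^{-1}Q^*V$, which accounts for the remaining eigenvalues.

Let $n_\pm$ count the positive and negative eigenvalues of the Hermitian part of a matrix. The same congruence gives, for grid points $z\in[\alpha,\beta]$,

$$\nu_A(z)=\nu_A(\alpha)+n_+(zX_{GG}-Y_{GG}).\tag{3.4}$$

*From children to parent.* In the notation of Lemma 1, put $H(z)=V_0^*(zI-A_0)^{-1}V_0$. This is the direct sum of the children's functions $M$. Let $\hat A=A_0+W\Delta W^*$. The matrix inversion lemma gives

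$$V_0^*(zI-\hat A)^{-1}V_0=H+H_{V_0W}(I-\Delta H_{WW})^{-1}\Delta H_{WV_0},\tag{3.5}$$

$$(I-\Delta H_{WW})^{-1}=I+\Delta W^*(zI-\hat A)^{-1}W.\tag{3.6}$$

The parent's $M(z)$ is obtained by applying the vectors $\gamma$ on both sides of (3.5). If $W$ has $r$ columns and $z$ is a grid point, then

$$\nu_{\hat A}(z)=\nu_{A_0}(z)+n_-\begin{bmatrix}H_{WW}&I\\I&\Delta\end{bmatrix}-r.\tag{3.7}$$

Indeed, compute the inertia of

$$\begin{bmatrix}A_0-zI&W&0\\W^*&0&I\\0&I&\Delta\end{bmatrix}$$

in two ways. Eliminating the first block leaves the matrix in (3.7). The last two blocks have exactly $r$ negative eigenvalues, and eliminating them leaves $\hat A-zI$.

### D. The Algorithm

A node keeps its patches until its epoch ends. To *fetch* a patch of a node at $\mu$, we proceed as follows.

1) If a stored patch has $\mu$ in its core, select it. It suffices to test the two neighboring anchors, kept in a search tree.

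2) Otherwise, fetch a patch of each child at $\mu$, and link a new patch with anchor $\mu$ to these. Find its interval and core by bisection over the grid points interior to the children's intervals, using (3.3), (3.4) and (3.7).

3) Bring the patch up to date. That is, if it lacks some dictionary columns, first bring its linked patches up to date, and then compute the missing rows and columns of each $M(z_q)$ by (3.3) and (3.5).

At a leaf, the matrix and dictionary are explicit and everything is computed directly.

We start from a grid point $\mu_0$ with $\nu_\Sigma(\mu_0)=D$. At instant $n$ we fetch a patch of the root at $\mu_{n-1}$. By bisection in its interval, we bracket the $D$th and $(D+1)$st eigenvalues of $R'(n)$ between consecutive grid points, and find a grid point $\mu_n$ with $\nu_{R'(n)}(\mu_n)=D$. Finally, we use (3.3) and (3.5) to compute

$$\sum_qw_qM(z_q)\quad\text{over }\Gamma(-B_0,\mu_n,\vartheta_0).\tag{3.8}$$

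The entries of (3.8) include the outputs of Theorem 1 ii).

## IV. ERROR ANALYSIS

**Lemma 4:** For $C_0$ large enough, the following hold.

i) At every grid point, $|\nu_A-\nu_{A_0}|\le r_j$ for each node of level $j<h$.

ii) Suppose a patch has interval $[\alpha,\beta]$, and its anchor lies in the core of a child's patch with interval $[\alpha',\beta']$. Then $\alpha'\le\alpha-g$ and $\beta'\ge\beta+g$.

iii) Every count is computed exactly. Every computed value of $M$ has error at most $(pZ)^{O(h)}2^{-p}$.

*Proof:*

i) Since $A\approx\hat A$ and the spectrum of $A$ is at least $\sigma$ from the grid, $\nu_A=\nu_{\hat A}$ on the grid. Now use (3.7).

ii) Let $\mu$ and $\mu'$ be the two anchors, and let $\nu'$ be the child's counting function. By i), (3.2) and monotonicity of any other child's count,

$$\nu'(\mu)-\nu'(\alpha)\le d_j+2r_j.$$

Also $|\nu'(\mu)-\nu'(\mu')|\le r_{j+1}$, and one grid step changes $\nu'$ by at most one. By (3.1), the point $\alpha-g$ satisfies (3.2) for the child. The argument for $\beta+g$ is the same.

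iii) We argue upward from the leaves. A child's formula (3.3) is used at grid points interior to its interval, and at quadrature points of the parent's contours or of (3.8). By ii) and the choice of $B_j$ and $\vartheta_j$, Lemma 3 iii) shows that all these points are outside and clear of the child's outer contours. By Lemmas 2 i) and 3 ii), they are at least $\sigma/3$ from the spectra of $A$ and $A_0$. Hence (3.3) applies.

Every factor in (3.3) and (3.5) is moderate, the inverse in (3.5) being so by (3.6). The matrix in (3.7) also has a moderate inverse, since solving a system with it reduces to inverting $I-\Delta H_{WW}$. Thus the largest error $\delta_j$ at level $j$ satisfies

$$\delta_j\le(pZ)^{O(1)}(\delta_{j+1}+2^{-p}),\qquad\delta_h=0,$$

as long as $\delta_{j+1}$ is below a fixed inverse power of $pZ$. Under the same condition, the errors do not change the inertias in (3.4) and (3.7). By ii), the bisections then find the true ends of the interval and core.

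Each entry is computed once from the children, so errors do not accumulate in time. Since $h=O(b)$, a large $C_0$ makes $(pZ)^{O(h)}2^{-p}$ smaller than any given fixed inverse power of $pZ$. This closes the induction. ∎

We can now verify the accuracy claimed in Theorem 1 i) and ii). The matrix $R'(n)-R'(n-1)$ has rank at most two, so

$$|\nu_{R'(n)}(\mu_{n-1})-D|\le2.\tag{4.1}$$

As $d_0\ge3$, the root's interval contains grid points with counts $D-1$, $D$ and $D+1$. So $\mu_n$ is found, and the two eigenvalues have error at most $g+\eta\le\epsilon$.

By Lemmas 3 and 4, (3.8) gives $V^*(I-P_s)V$ within $Z^{-10}$, for $C_0$ large. If the gap is at least $\epsilon$, the Davis–Kahan bound gives

$$\|P(n)-(I-P_s)\|\le2\eta/\epsilon\le Z^{-5}.\tag{4.2}$$

Since $\|x(n)\|^2\le N$, the total error is at most $\epsilon$.

## V. SPECTRUM EVALUATION AND FREQUENCY SEARCH

We use here the fact, verified in Section VI, that adding one column to a patch costs $\tilde O(K^2)$ operations.

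### A. Values of the Null Spectrum

In the frequency domain, $s(\theta',a)$ is the function

$$N^{-1}(1-e^{-iN\theta'})\,\kappa(\theta,\theta')\,a,$$

with value $a$ at $\theta=\theta'$. The nodes whose arcs contain $\theta'$ form a path from the root. On any other node, Lemma A.1 shows that this function is $\approx$ a moderate combination of the columns of $\varphi I_K$. On pieces that are leaves we use its exact value.

Follow the links from the current root patch along this path. Starting at the bottom, add the restriction of the steering vector to each patch as a temporary column. At each node above the leaves, it is $\approx$ a moderate combination of the children's columns, temporary ones included. Hence (3.3), (3.5) and Lemma 4 apply unchanged.

A second steering vector is added in the same way. We read the answer from (3.8) and remove the temporary columns. Since $O(h)$ columns were added, Theorem 1 iii) follows.

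### B. Locating the Frequencies

Let $v$ be a probing vector and $I$ an arc meeting $\Theta$. Then $\Pi_Iv$ is a dictionary column at the node $I$ and vanishes on disjoint arcs. The procedure above therefore computes $v^*(I-P_s)\Pi_Iv$ in $\tilde O(K^2)$ operations. The numbers $v^*\Pi_Iv$ are tabulated at the start. We thus obtain the estimate of $m_I$ in Lemma 2 iii), within $Z^{-10}$, at cost $\tilde O(K^2)$.

Descend the tree of arcs, entering an arc only if its estimate is at least $1/80$. List the points of $\Theta$ in the leaves entered. Every arc with $m_I\ge1/60$ is entered, since its ancestors have at least the same mass. Every arc entered has $m_I\ge1/100$. The masses at one depth sum to $KN-D$, so at most $100(KN-D)$ arcs are entered at each depth.

Suppose $\|P(n)s(\theta,a)\|^2\le1/4$, and let $\theta'\in\Theta$ be nearest to $\theta$. Then $|s^*(\theta,a)s(\theta',a)|\ge2/\pi$. By (4.2),

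$$\|P_ss(\theta',a)\|\ge|s^*(\theta,a)P_ss(\theta',a)|\ge\frac2\pi-\frac12-Z^{-5}>\frac1{\sqrt{60}}.$$

The unit vector $s(\theta',a)$ is supported on the leaf containing $\theta'$. That leaf therefore has mass at least $1/60$, and $\theta'$ is listed. This proves Theorem 1 iv).

## VI. COMPUTATIONAL REQUIREMENTS

### A. Cost of the Algorithm

Consider one patch of level $j$. The bisections, and the inverses in (3.3) and (3.5) at its $\tilde O(1)$ quadrature points, cost $\tilde O(r_j^3)$ by Gaussian elimination. These inverses involve only $G$ and $W$, so they are computed once and stored.

We also store $H$ at these points. A new row and column of $H$ or $M$ then needs only matrix-vector products, costing $\tilde O(Kr_j)$. Here multiplication by the vectors $\gamma$ occurs only for $j\ge k$, where $r_j\ge K$. There are $\tilde O(K)$ columns, so the patch costs

$$\tilde O(K^2r_j)\tag{6.1}$$

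over its whole life. This bound also covers Lemma 1 iii), direct computation at a leaf, and (3.8) at the root. Each recursive call is charged to the creation or extension that caused it.

**Lemma 5:** Let level $j$ have $N_j$ nodes. In one epoch, the number of patches created at this level is at most

$$N_j+\tilde O(\min(2^j,KN))/r_j.$$

*Proof:* Let $\nu^{(j)}$ be the sum of the counting functions of these nodes. It is fixed during the epoch. Applying Lemma 4 i) to all nodes above level $j$, and then (4.1), we get at every instant $n$ of the epoch

$$|\nu^{(j)}(\mu_{n-1})-D|\le2+\sum_{j'<j}N_{j'}r_{j'}=\tilde O(2^j).$$

Between the smallest and largest of these points $\mu_{n-1}$, the function $\nu^{(j)}$ therefore increases by $\tilde O(2^j)$, and also by at most $KN$. This increase is the sum of the increases at the individual nodes.

A node creates a patch only when the anchor lies in no earlier core. The counts at its anchors thus differ pairwise by more than $r_j$. So it creates at most one patch, plus its increase divided by $r_j$. Summing over the nodes proves the lemma. ∎

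We have $N_jr_j=\tilde O(\min(2^j,KN))$. By (6.1) and Lemma 5, an epoch of level $j$ costs $\tilde O(K^2\min(2^j,KN))$. The first $n$ instants meet at most $1+n/2^j$ epochs, and there are $O(b)$ levels. Initialization costs $\tilde O(K^2N)$. The total is $\tilde O(K^2(n+KN))$, which completes the proof of Theorem 1.

Table I compares the methods. The earlier ones produce a basis, explicit or factored, whereas ours produces the outputs listed in Theorem 1.

**TABLE I. Operations per sample, logarithmic factors omitted**

| Method | Operations | Result |
|---|---|---|
| Newton with inflation [1] | $K^2N^2$ per vector | iterative estimate |
| Linear-complexity trackers, e.g. [6] | $KN$ per vector | iterative estimate |
| Exact updating [4] | $K^2N^2$ | prescribed accuracy |
| Structured recomputation [10], [11] | $K^3N$ | prescribed accuracy |
| Proposed, amortized over $n\ge KN$ | $K^2$ | prescribed accuracy |

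### B. A Lower Bound

The output in Theorem 1 ii) already has order $K^2$ entries. Conditionally, the same cost is necessary for a single eigenvalue.

In the online vector-matrix-vector problem, one is given an $m\times m$ zero-one matrix $F$, followed by $m$ pairs of zero-one vectors $(u,v)$. One must decide whether $u^TFv>0$ before seeing the next pair. The online matrix-vector conjecture implies that no bounded-error algorithm does this in $O(m^{3-c})$ operations for a fixed $c>0$ [23]. The following reduction is in the spirit of those in [12].

**Theorem 2:** Assume this conjecture for the model of computation used here. Then there is no $c>0$ for which the eigenvalues in Theorem 1 i) can be returned in $\tilde O(K^{2-c}(n+KN))$ operations. This holds already for $N=1$, $D=K-1$ and the growing window.

The proof is in the Appendix.

## VII. CONCLUSIONS

For a rectangular window and a gap of at least $\epsilon$, the noise subspace of a $K$-sensor array can be followed to accuracy $\epsilon$, in the sense of Theorem 1, at an amortized cost of $\tilde O(K^2)$ operations per sample. The number of taps enters only through logarithms and a start-up term, and the subspace dimension does not enter. The exponent of $K$ is optimal under the online matrix-vector conjecture.

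The result is asymptotic. The hidden power of the logarithm is large, and we make no claim of practical speed. Rounding errors, exponential weighting and a bound on the cost of each individual sample have not been treated.

## APPENDIX

**Lemma A.1:** Interpolation at $p$ Chebyshev points has the following properties.

i) A trigonometric polynomial of degree at most $2^\ell$ and moderate supremum is $\approx$ its interpolant on any arc of depth $\ell$.

ii) If $\theta'$ is not interior to $I$, then $\kappa(\cdot,\theta')$ is $\approx$ its interpolant on every piece of $I$ that is not a leaf.

Both statements extend to tensor interpolation in two variables.

*Proof:* On an interval of length $l$, the error is at most $2(l/4)^p/p!$ times the supremum of the $p$th derivative. In i), Bernstein's inequality bounds the relative error by $2(\pi/2)^p/p!$.

In ii), the piece is at circular distance at least $l$ from $\theta'$. So $|\kappa|=O(1/l)$ on complex discs of radius $l/2$ about its points. Cauchy's estimate gives error $O(2^{-p}/l)$, and $1/l$ is moderate.

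Interpolating in a second variable multiplies the error by at most one plus the Lebesgue constant, which is $O(\log p)$. ∎

*Proof of Lemma 1:* For $j<k$, the difference $A-A_0$ is a signed sum of at most $r_j=2^{j+1}$ outer products of dictionary columns, and all claims are immediate. For $j\ge k$, let $r_j$ be a common $\tilde O(K)$ bound on the number of columns of $V_0$, chosen to be at least $2^{k+1}$. Put $m=2^\ell$.

Whenever an aligned block of $m$ instants ends, compute the coefficients of its $C$ by $K^2$ fast correlations. The Chebyshev points of all arcs of depth $\ell$ form $p$ rotated copies of an $m$-point uniform grid. Hence FFTs give $f$, $C$ and their derivatives at all these points in $\tilde O(K^2m)$ operations.

Equation (2.4), differentiated when $\theta=\theta'$, then gives $E$ at the pairs of points within an arc, at $\tilde O(K^2)$ per arc. Over all blocks and depths this is the shared cost $\tilde O(K^2n)$. By Lemma A.1, on each arc we may replace $\omega^{\pm m}$, $f$, $\omega^mf^*$, $C$ and $E$ by their interpolants.

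Let $t$ be a multiple of $m$ in $[t_{j+1},n]$. Either $y_t$ generates columns in the children's dictionaries, or $y_{t-m}$ does and $y_t=\omega^my_{t-m}+f$. We make this substitution wherever needed.

i) The difference $A-A_0$ has two parts. The first consists of the blocks of $R(t_{j+1})$ between the two children. It is given by (2.1). We interpolate $\kappa$ on each pair of pieces, except that in a leaf the variable is fixed at its point of $\Theta$.

The second part is the restriction of $R(t_j)-R(t_{j+1})$. For each series it is a sum of at most $2^k$ terms (2.3). In both parts the coefficients are moderate piecewise polynomials of degree less than $2p$ in each variable. Expanding them in the children's Chebyshev bases, and taking the Hermitian part, gives $W\Delta W^*$. Only instants up to $t_j$ occur.

ii) Probing vectors split exactly between the children. The columns $\varphi I_K$ and $\varphi y_t$ are expanded directly. For $\varphi c_{t_j}$, apply (2.2) at most $2^k$ times, starting from $c_{t_{j+1}}$. In every resulting term, $\varphi$ is multiplied by at most two interpolants. The degree stays below $2(\ell+2)p$, which is the children's bound.

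At level $k$, each $e_q$ is a constant function and $\xi_t=\omega^{-1}y_t$, so these columns are covered as well. All Chebyshev coefficients are at most twice the supremum of the polynomial expanded, and hence are moderate.

iii) Each of the $O(K)$ blocks contributes $\tilde O(K^2)$ entries to $\Delta$ and $\tilde O(K)$ entries to any one $\gamma$. The substitution for $y_t$ changes only one column of $[y_t,I_K]$, so it costs $\tilde O(K^2)$ per block in (2.3). Since $r_j\ge K$, the bounds follow. ∎

*Proof of Lemma 3:*

i) The rule integrates constants exactly and $\Gamma$ is closed, so $\sum w_q=0$. Let $z$ be clear, and let $\zeta$ be the midpoint of a segment. Then

$$\rho(\zeta)\le\rho(z)+|z-\zeta|\le10h|z-\zeta|,$$

so the segment has length at most $|z-\zeta|/2$. On it, the Taylor series of the Cauchy kernel about $\zeta$ converges with ratio at most $1/4$. The rule (Fejér's) has positive weights on the reference interval and is exact below degree $p$. Its error is therefore $O(4^{-p})$ per segment, and Cauchy's formula gives the claim.

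For the remaining parts, put

$$l(z)=\min(\operatorname{Re}z-\alpha,\ \beta-\operatorname{Re}z),\qquad J(z)=|\operatorname{Im}z|-\vartheta\, l(z).$$

The function $J$ is 3-Lipschitz, vanishes on $\Gamma$ and is positive outside. So the distance from $z$ to $\Gamma$ is at least $|J(z)|/3$. The distance from $z$ to the nearer of $\alpha,\beta$ is at most $|l|+|\operatorname{Im}z|$.

ii) Here $|J|\ge|l|=\rho\ge\sigma$.

iii) If $l\le-\sigma$, then $J\ge\rho$. In the second case, define $l'$ for the larger rhombus. Then $l\le l'-\sigma$ and $|\operatorname{Im}z|=\vartheta'l'$, so $J\ge l'/h+\sigma$. If $l\ge0$, then $|l|+|\operatorname{Im}z|\le3l'$. If $l<0$, then $|l|+|\operatorname{Im}z|\le J$. In both cases $J\ge\rho/(3h)$. ∎

*Proof of Theorem 2:* Take $K=4m$ and $T=L=3m$. Split the coordinates into $2m$ tag coordinates and $2m$ data coordinates. Let $U=[I_m,F]$ and $\tau=m^{-C}$, with $C$ a large constant.

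First feed the $m$ rows of $\tau U$ in the data coordinates. Each pair $(u,v)$ gives two data vectors $w=(\pm u,v)$. For the $t$th such vector, feed $a_te_t+\tau^2w$, where $e_t$ is the $t$th tag and $a_t^2=(2m+t)/(8m)$. All snapshots have norm at most one.

Let $R$ be the covariance just before this snapshot. Then

$$Re_t=0,\qquad\|R\|\le a_t^2-\frac1{16m},\qquad\|Rw\|\le\tau^2m^{O(1)},\qquad w^TRw=\tau^2\|Uw\|^2+O(\tau^4m^{O(1)}),$$

with exponents independent of $C$. The new largest eigenvalue $\lambda\ge a_t^2$ satisfies the secular equation

$$\lambda=a_t^2+\tau^4\lambda\,w^T(\lambda I-R)^{-1}w.$$

Substituting $\lambda(\lambda I-R)^{-1}=I+R/\lambda+R(\lambda I-R)^{-1}R/\lambda$, we get

$$\lambda=a_t^2+\tau^4\|w\|^2+\tau^6\|Uw\|^2/a_t^2+O(\tau^8m^{O(1)}).$$

Accuracy $\epsilon=\tau^7$ therefore determines the integer $\|Uw\|^2$. The two values for a pair differ by $4u^TFv$. An algorithm of the stated cost, with $c\le1$ without loss of generality, would answer all pairs in $\tilde O(m^{3-c})$ operations. This contradicts the conjecture. ∎

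## REFERENCES

[1] G. Mathew, V. U. Reddy, and S. Dasgupta, "Adaptive estimation of eigensubspace," *IEEE Trans. Signal Processing*, vol. 43, 1995.

[2] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propagat.*, vol. 34, 1986.

[3] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numer. Math.*, vol. 31, 1978.

[4] M. Gu and S. C. Eisenstat, "A stable and fast algorithm for updating the singular value decomposition," Yale Univ. research report, 1993.

[5] P. Comon and G. H. Golub, "Tracking a few extreme singular values and vectors in signal processing," *Proc. IEEE*, vol. 78, 1990.

[6] B. Yang, "Projection approximation subspace tracking," *IEEE Trans. Signal Processing*, vol. 43, 1995.

[7] C. E. Davila, "Efficient, high performance, subspace tracking for time-domain data," *IEEE Trans. Signal Processing*, vol. 48, 2000.

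[8] R. Badeau, G. Richard, and B. David, "Fast and stable YAST algorithm for principal and minor subspace tracking," *IEEE Trans. Signal Processing*, vol. 56, 2008.

[9] J. W. Cooley, T. M. Toolan, and D. W. Tufts, "A subspace tracking algorithm using the fast Fourier transform," *IEEE Signal Processing Lett.*, vol. 11, 2004.

[10] J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan, "Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[11] X. Ou and J. Xia, "SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition," arXiv:2108.04209.

[12] J. van den Brand, D. Nanongkai, and T. Saranurak, "Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds," arXiv:1905.05067.

[13] D. Adil and T. Saranurak, "Decremental $(1+\epsilon)$-approximate maximum eigenvector: Dynamic power method," arXiv:2402.17929.

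[14] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, vol. 68, 1979.

[15] S. Chandrasekaran, M. Gu, X. Sun, J. Xia, and J. Zhu, "A superfast algorithm for Toeplitz systems of linear equations," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2007.

[16] W. G. Gardner, "Efficient convolution without input-output delay," *J. Audio Eng. Soc.*, vol. 43, 1995.

[17] T. Sakurai and H. Sugiura, "A projection method for generalized eigenvalue problems using numerical integration," *J. Comput. Appl. Math.*, vol. 159, 2003.

[18] W.-J. Beyn, "An integral method for solving nonlinear eigenvalue problems," *Linear Algebra Appl.*, vol. 436, 2012.

[19] J. K. Bennighof and R. B. Lehoucq, "An automated multilevel substructuring method for eigenspace computation in linear elastodynamics," *SIAM J. Sci. Comput.*, vol. 25, 2004.

[20] Y. Xi, J. Xia, and R. Chan, "A fast randomized eigensolver with structured LDL factorization update," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

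[21] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," *Found. Comput. Math.*, vol. 23, 2023.

[22] G. M. Graf and A. Vaghi, "A remark on the estimate of a determinant by Minami," *Lett. Math. Phys.*, vol. 79, 2007.

[23] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," *Proc. ACM STOC*, 2015.
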